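# A Sharp Penalty Threshold for Drop-Out-One Variable Selection with Independent Noise Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the input penalty $\lambda$ of a sparse-input tanh network can be lowered before drop-out-one variable selection breaks. We consider global minimizers at fixed width and bounded data, with a fixed block of covariates, many independent noise variables, and $\log n\ll\log p\ll n$. For every well-specified identifiable model we give a variational formula for a constant $\kappa_c$. Above $\kappa_c\sqrt{2\log p/n}$, the oracle property holds. Below it, the excess risk stays bounded away from zero, provided the bound $K$ on the unpenalized parameters is large. For every width, we construct a model satisfying the assumptions of Ye and Sun (2018) in which $\kappa_c$ is also the exact threshold for selection in one pass. For one hidden unit, we evaluate $\kappa_c$ as $K\to\infty$ and show that the fit below it approaches linear least squares. We also give a one-unit model in which, for a sufficiently small penalty, no choice of elimination thresholds succeeds in any number of passes.

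## 1. Introduction

Neural networks with a sparsity penalty on the input layer are used to select variables when the regression function is nonlinear (Feng & Simon, 2017; Dinh & Ho, 2020). Ye and Sun (2018) score each variable by the change in validation loss when its weights are set to zero. They prove that this *drop-out-one loss* separates relevant from irrelevant variables when $\lambda$ has order $\sqrt{\log^3n\,\log p/n}$. They also argue that the choice of $\lambda$ matters little, because the network only has to be a rough model of the response. Linear theory supports this view: with a sparse signal and many independent Gaussian features, even the minimum $\ell_1$-norm interpolant is consistent (Koehler et al., 2021; Wang et al., 2022). It is therefore natural to ask how small $\lambda$ can be.

We answer this question for global minimizers when all but finitely many covariates are independent noise. The noise variables let the network shift its pre-activations separately on each training sample, at a price that we compute exactly. A hidden unit with a large output weight amplifies such shifts. Hence, below a critical penalty, the network prefers amplifying them to representing the signal. In well-specified identifiable models, the factor $(\log n)^{3/2}$ in the penalty of Ye and Sun can be replaced by any constant above a critical one. When $K$ is large, no smaller constant gives a consistent fit. Our examples show that selection can fail at the same point, at every width.

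## 2. Problem Formulation

We observe $n$ training samples and $\tilde n$ validation samples from $y=f^*(u)+\varepsilon$. The covariate vector is $x=(u,z)\in\mathbb R^p$, where $u\in\mathbb R^q$ and $z$ contains the noise variables. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable.

A network with $m$ hidden units is
$$f_\eta(x)=\beta^T\psi(w^Tx+t)+b,\qquad \psi=\tanh,$$
where $\eta=(w,\theta)$ and $\theta=(t,\beta,b)$. Let $w_j\in\mathbb R^m$ be the $j$-th row of $w$. For $\alpha\in[0,1]$, put
$$\Omega(v)=(1-\alpha)|v|_1+\alpha|v|,\qquad \mathrm{pen}(w)=\sum_j\Omega(w_j).$$
Let $R(\eta)=E(y-f_\eta(x))^2$, and let $R_n$ be its training version. As in the theory of Ye and Sun, the estimator is a global minimizer
$$\hat\eta\in\arg\min_{\eta\in\Theta}\ R_n(\eta)+\lambda\,\mathrm{pen}(w),\qquad \Theta=\{\eta:|\theta|^2\le K\}.\tag{1}$$

Let $\eta^{-j}$ be $\eta$ with $w_j$ set to zero. The population drop-out-one loss is $\Delta_j(\eta)=R(\eta^{-j})-R(\eta)$. Its validation version, evaluated at $\hat\eta$, is denoted by $\tilde\Delta_j$.

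One *pass* of greedy elimination solves (1) on the current variables and removes those with $\tilde\Delta_j$ below a threshold. Passes are repeated until nothing is removed. The fit is a fixed function of the training data and the current variables. Throughout,
$$\rho=\sqrt{2\log p/n}.$$

## 3. The Slack Risk

### 3.1. Definition

A *slack* is a square-integrable random vector $D\in\mathbb R^m$. It may depend on $x$, on $y$, and on auxiliary randomness. Define its risk and its price by
$$R(\eta;D)=E\big(y-\beta^T\psi(w^Tx+t+D)-b\big)^2,$$
$$N(D)=\inf\Big\{\sum_l\Omega(v_l)\|\xi_l\|:\ D=\sum_lv_l\xi_l\Big\}.$$
The infimum is over finite sums with constant vectors $v_l$ and scalar random variables $\xi_l$. We have $N(D)\ge(E|D|^2)^{1/2}$, with equality when $m=1$. Since $\psi$ is 1-Lipschitz,
$$\sqrt{R(\eta;D)}\ge\sqrt{R(\eta)}-|\beta|N(D).\tag{2}$$

Let $\Theta_\infty$ consist of the networks with $|\theta|^2\le K$ that use $u$ and any finite number of noise variables. The *slack risk* and its minimum are
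$$\Phi_\kappa(\eta)=\inf_D\{R(\eta;D)+\kappa N(D)\},\qquad V(\kappa)=\inf_{\eta\in\Theta_\infty}\Phi_\kappa(\eta).$$

### 3.2. The critical constant

Suppose $f^*$ is itself a network in $\Theta$, and let $\sigma^2=E\varepsilon^2$. Define
$$\kappa_c=\sup_{\eta\in\Theta_\infty,\ N(D)>0}\frac{\sigma^2-R(\eta;D)}{N(D)}.\tag{3}$$
Then $V(\kappa)=\sigma^2$ for $\kappa\ge\kappa_c$, and $V(\kappa)<\sigma^2$ for $\kappa<\kappa_c$. By (2), $\kappa_c\le2\sigma\sqrt K$. The supremum runs over all networks, including those far from the truth.

## 4. Theory

All proofs are in the supplementary material. The numbers $m$, $\alpha$ and $K$ are fixed as $n\to\infty$.

**Assumption A.** The variables $u$, $\varepsilon$ and $z$ are independent.

- The pair $(u,y)$ has a fixed bounded law, with $\mathrm{Cov}(u)$ nonsingular, $E\varepsilon=0$ and $\sigma>0$.
- The coordinates of $z$ are i.i.d. from a fixed bounded law with mean 0 and variance 1.
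- We have $\log p/\log n\to\infty$, $\log p/n\to0$, $\tilde n\to\infty$, and $0<\lambda\to0$.

**Assumption B.** We have $f^*=f_{\eta_0}$, where $\eta_0$ uses only $u$ and $|\theta_0|^2<K$. The columns of $w_0$ are nonzero and distinct up to sign. Moreover:

(I) If networks that use only $u$, with bounded $(\beta,b)$ and arbitrary $t$, converge to $f^*$ in $L^2$, then their parameters converge to $\eta_0$, up to permutations and sign changes of the units.

The relevant set $S$ consists of the indices of the nonzero rows of $w_0$.

**Remark.** Assumption A covers $p=\lceil\exp(n^l)\rceil$ for $0<l<1$. Condition (I) follows from the rest of Assumption B if every $\beta_{0k}\ne0$ and the support of $u$ contains a ball (Lemma 3). Assumptions A and B imply Assumptions 1–4 and 6 of Ye and Sun. We verify their Hessian condition, Assumption 5, in both of our examples.

### 4.1. Result for any width

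**Theorem 1 (Variational limit).** Suppose Assumption A holds and $\lambda/\rho\to\kappa\in(0,\infty)$. Then the minimum value of (1) and $\Phi_\kappa(\hat\eta)$ both converge to $V(\kappa)$ in probability.

Let $f_{\rm lin}(x)=c_0+\sum_jc_jx_j$ be the population least squares fit. Put $a=\|f^*-f_{\rm lin}\|$ and $r=\sqrt{\sigma^2+a^2}$.

**Theorem 2 (Penalty threshold).** Suppose Assumptions A and B hold.

(a) If $\liminf\lambda/\rho>\kappa_c$, then, in probability,
$$R(\hat\eta)\to\sigma^2,\qquad \max_{j\notin S}|\tilde\Delta_j|\to0,\qquad \tilde\Delta_j\to\Delta_j(\eta_0)>0\quad(j\in S).$$
With any constant threshold in $(0,\min_{j\in S}\Delta_j(\eta_0))$, the first pass selects $S$ and the algorithm returns $S$, with probability tending to one.

(b) There is $K_0$, depending on the model, such that the following holds for every $K\ge K_0$. We have $\sigma^2\sqrt K/(2r)\le\kappa_c\le2\sigma\sqrt K$. There is also $c>0$, not depending on $\lambda$, such that $\limsup\lambda/\rho<\kappa_c$ implies
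$$P\big(R(\hat\eta)\ge\sigma^2+c\big)\to1.$$

Thus the excess risk jumps at $\kappa_c$. Part (b) includes penalties that vanish arbitrarily fast.

### 4.2. Result for one hidden unit

**Theorem 3 (Collapse to least squares).** Suppose Assumptions A and B hold and $m=1$.

(a) As $K\to\infty$,
$$\kappa_c=(2+o(1))\sqrt K\,\big(\sqrt{\sigma^2+a^2}-a\big).$$

(b) Given $\delta>0$, let $K$ be sufficiently large. If $\limsup\lambda/\rho<\kappa_c$, then with probability tending to one,
$$\|f_{\hat\eta}-f_{\rm lin}\|\le\delta,\qquad \max_{j\le q}\big|\tilde\Delta_j-c_j^2Ex_j^2\big|\le\delta.$$

Below the threshold, the drop-out-one loss therefore reduces to a score for linear effects.

## 5. Examples

An inconsistent fit might still rank the variables correctly. We now show that the ranking can fail too. In both cases $\varepsilon=\pm1$ with equal probabilities, and $z$, $p$, $\tilde n$ and $\lambda$ are as in Assumption A.

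### 5.1. Case 1: the exact threshold for one pass

Let $u_1,\zeta\sim U[-1,1]$ and $u_3\sim\mathrm{Bernoulli}(1/2)$ be independent. Put
$$f_0(s)=\sum_{k=1}^m\tanh(ks+1),\qquad u_2=f_0(u_1)+\tau\zeta,\qquad f^*=\sum_{k=1}^m\tanh(ku_1+1+\tau u_3).$$
Here $S=\{1,3\}$, and $u_2$ is irrelevant.

**Theorem 4.** For every $m$ there are $\tau_0,K_1,c_*>0$ with the following property. For $0<\tau\le\tau_0$ and $K\ge K_1$, this model satisfies Assumptions A and B and Assumptions 1–6 of Ye and Sun. If $\limsup\lambda/\rho<\kappa_c$, then with probability tending to one,
$$\tilde\Delta_2\ge c_*/3,\qquad \tilde\Delta_3\le c_*/6.$$

So below $\kappa_c$, every threshold either keeps $u_2$ or removes $u_3$. Above $\kappa_c$, one pass selects $S$ by Theorem 2(a).

### 5.2. Case 2: failure in any number of passes

A second pass could repair Case 1, since it may run after the noise variables are gone. The next model excludes such a repair.

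Let $m=1$, $K>4$ and $e=1/(2K)$. The vector $u\in\mathbb R^5$ comes from five equally likely subpopulations:

| $u$ | $f^*(u)$ |
|---|---|
| $(0,0,0,0,X)$, $X\sim U[-\frac12,\frac12]$ | $\tanh X$ |
| $(1,0,0,0,0)$ | $1/2$ |
| $(1,1,0,0,0)$ | $1/2+e$ |
| $(0,0,1,0,0)$ | $-1/2$ |
| $(0,0,1,1,0)$ | $-1/2-e$ |

This function equals $\tanh(w_0^Tu)$ for a vector $w_0$ with five nonzero entries, so $S=\{1,\dots,5\}$.

**Theorem 5.** This model satisfies Assumptions A and B and Assumptions 1–6 of Ye and Sun. There is $\kappa_0>0$ such that, if $\lambda\le\kappa_0\rho$, then with probability tending to one,
$$\min(\tilde\Delta_2,\tilde\Delta_4)\le-e^2/7,\qquad \max_{j\notin S}|\tilde\Delta_j|\le e^2/8.$$
On this event, greedy elimination fails to return $S$ for every sequence of thresholds, even one chosen with knowledge of $S$.

## 6. Related Work

**Penalized networks.** Feng and Simon (2017) and Ye and Sun (2018) give sufficient penalty levels, with extra logarithmic factors, for general bounded designs. Dinh and Ho (2020) prove selection consistency for the adaptive group lasso in fixed dimension. These results do not locate a failure point. Our positive result uses a narrower class of designs than Ye and Sun and gives no rate. Our examples lie within their assumptions.

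**Interpolation.** The closest negative result is due to Shamir (2022), who also appends a high dimensional block to a fixed one. He shows that minimum $\ell_2$-norm interpolation by a single neuron with a fixed link is generally inconsistent. The bias behind Case 2 is the inverse-link bias that he identified. Our results cover any fixed width, a trained output layer and positive penalties, and they give the critical penalty and its consequences for selection. Montanari and Urbani (2025) predict a related loss of learned features in overtrained wide networks, using dynamical mean field theory. Kur et al. (2026) obtain zero–one generalization laws for $\ell_1$-type regularization of linear models.

**Sharp generalization bounds.** Zhou et al. (2022) bound Moreau envelopes of the population loss by the training loss, for a single linear index of Gaussian features. Zhou et al. (2023) treat networks whose units share one weight vector. Inequality (5) below has the same form. We need it for several indices and bounded features, and we prove it by a martingale argument. Its one-step estimate is modelled on the infimum convolution method of Maurey (1991) and Bobkov et al. (2001). The tilting in Lemma 2 follows the analysis of random polytopes by Dyer et al. (1992).

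**Identifiability.** We use the linear independence lemma of Sussmann (1992) and pole arguments in the style of Fefferman (1994). Bioli et al. (2026) study limits of shallow tanh networks in general. We include short proofs of the cases needed here.

## 7. Conclusion

In well-specified identifiable models with independent noise variables and large $K$, the penalty in (1) can be lowered to just above $\kappa_c\sqrt{2\log p/n}$, and no further, without losing consistency. At every width, selection in one pass can break at exactly this point. Our results concern global minimizers of the constrained problem, and they leave the case $\lambda/\rho\to\kappa_c$ open. Failure in all passes is proved only for one hidden unit and $\lambda\le\kappa_0\rho$. It would be interesting to know the threshold for dependent noise variables and for the local solutions found by gradient methods.

# Supplementary Material

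Assumption A is in force. We write "w.h.p." for "with probability tending to one". Constants never depend on $n$ or $p$. We use two elementary facts.

**(M)** For an affine function $g$ of $x$, the norm $\|g\|$ is equivalent to the Euclidean norm of its coefficients, and $(Eg^4)^{1/4}\le C\|g\|$. This follows from independence, boundedness and the nonsingularity of $\mathrm{Cov}(u)$. By the Paley–Zygmund inequality, $P(|g|\ge\|g\|/2)\ge c$.

**(V)** The loss is bounded and Lipschitz in the pre-activations. Hence $|\tilde\Delta_j|\le C|\hat w_j|$ for all $j$, and $\tilde\Delta_j-\Delta_j(\hat\eta)=o_p(1)$ for each fixed $j$.

## A. Proof of Theorem 1

**Lemma 1.** Fix $\Gamma,\delta>0$. W.h.p., every $\eta\in\Theta$ with $\rho\,\mathrm{pen}(w)\le\Gamma$ has a slack $D$ such that
$$R(\eta;D)\le R_n(\eta)+\delta,\qquad N(D)\le\rho\,\mathrm{pen}(w)+\delta.$$

*Proof.* Let $\varphi(y,h)=(y-\beta^T\psi(h)-b)^2$. Choose $L$ so that, for all $|\theta|^2\le K$, this function is bounded by $L$ and $L$-Lipschitz in $h$. Write $\pi=\rho\,\mathrm{pen}(w)$.

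*Step 1: discretization.* Round $\theta$ toward zero to multiples of $1/n$. Round each entry of $w$ toward zero to the set consisting of 0 and the numbers $\pm(1+n^{-2})^k$, $k\in\mathbb Z$, with modulus in $[p^{-2},n]$. For large $n$ this set has at most $n^4$ elements.

Rounding does not increase the penalty. It changes the pre-activations uniformly by $O(n^{-2}\Gamma/\rho+1/p+1/n)=o(1)$. It therefore changes $R_n(\eta)$ and every $R(\eta;D)$ by $o(1)$, so we may consider only rounded networks. A row together with its index has at most $P_*=pn^{4m}=p^{1+o(1)}$ possible values.

Call a nonzero noise row *small* if $\Omega(w_j)\le\rho^{2/3}$, and *large* otherwise. The *head* of $\eta$ consists of $\theta$, the rows for $u$, and the large rows with their indices. Let $h_0(x)$ be the pre-activation produced by the head. There are $k\le\Gamma\rho^{-5/3}$ large rows, so the number of possible heads is $\exp(O(n\rho^{1/3}))=\exp(o(n))$.

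List the small rows as $v_1,\dots,v_J$, at indices $j_1,\dots,j_J$, so that $\omega_l=\Omega(v_l)$ is nonincreasing.

*Step 2: a one-step estimate.* For a positive semidefinite matrix $A$, set $|d|_A^2=d^TA^+d$ on the range of $A$, and $|d|_A^2=\infty$ elsewhere. Define
$$Q_A\varphi(y,h)=\inf_d\big\{\varphi(y,h+d)+\tfrac12|d|_A^2\big\}.$$
This function takes values in $[0,L]$, is $L$-Lipschitz in $h$, and decreases in $A$. The usual identity for infimal convolutions of quadratic forms gives $Q_{A+A'}=Q_{A'}Q_A$. In particular, $Q_{A+\nu I}\varphi\ge Q_A\varphi-L^2\nu/2$.

Fix $s,\nu>0$ and put $\gamma=s\rho$. For $\Sigma\succeq\nu^2I$ and $G_\Sigma\sim N(0,\Sigma)$, let
$$F(y,h;\Sigma,A)=E\,Q_A\varphi(y,h+G_\Sigma).$$
Its first three derivatives in $h$ are bounded by a constant depending on $\nu$.

Let $0<\omega=\Omega(v)\le\rho^{2/3}$, let $z_1$ be a noise variable, and put
$$X=F\big(y,h;\Sigma+vv^T,A+\gamma vv^T/\omega\big)-F(y,h+vz_1;\Sigma,A).$$
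We claim that, uniformly in the fixed arguments,
$$\log E_{z_1}\exp(\gamma X/\omega)\le C\rho^{7/3}.\tag{4}$$

Write $F(\cdot)=F(y,\cdot\,;\Sigma,A)$. Let $g=v^T\nabla F(h)/\omega=O(1)$ and $H=v^T\nabla^2F(h)v=O(\omega^2)$. In the outer infimum of $Q_{\gamma vv^T/\omega}Q_A$, use the displacement $-\gamma gv$. For a standard normal $G$, the first term of $X$ is then at most
$$E\,F(h+(G-\gamma g)v)+\tfrac12\gamma\omega g^2=F(h)+\tfrac12H-\tfrac12\gamma\omega g^2+O(\omega^3+\gamma^2\omega^2).$$
Also $F(h+vz_1)=F(h)+\omega gz_1+\frac12Hz_1^2+O(\omega^3)$. Thus
$$\gamma X/\omega\le\gamma W-\tfrac12\gamma^2g^2+O(\gamma\omega^2+\gamma^3\omega),\qquad W=-gz_1+\frac{H(1-z_1^2)}{2\omega}.$$
The variable $W$ is centered and bounded, with $EW^2=g^2+O(\omega)$. Hence $\log Ee^{\gamma W}=\frac12\gamma^2g^2+O(\gamma^2\omega+\gamma^3)$, which proves (4).

*Step 3: adding the small rows.* Let $\Sigma_0$ and $A_0$ range over symmetric matrices with entries in $n^{-1}\mathbb Z\cap[-n,n]$. Given a head and a list of small rows with distinct indices outside the head, put
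$$\Sigma_l=\Sigma_0-\sum_{i\le l}v_iv_i^T,\qquad A_l=A_0-\gamma\sum_{i\le l}v_iv_i^T/\omega_i.$$
Call a list of length $J$ *admissible* if $\Sigma_J\succeq\nu^2I$ and $A_J\succeq0$. Every prefix of an admissible list is admissible. Define
$$T_l=\sum_{i=1}^nF\Big(y^{(i)},\ h_0(x^{(i)})+\sum_{l'\le l}v_{l'}x^{(i)}_{j_{l'}};\ \Sigma_l,A_l\Big),\qquad Y_l=\frac{\gamma(T_{l-1}-T_l)}{\omega_l}.$$

Column $j_l$ is independent of the responses, the head columns and the earlier columns in the list. By (4), the conditional expectation of $e^{Y_l}$ given these data is at most $\exp(Cn\rho^{7/3})=p^{o(1)}$. Markov's inequality gives
$$P\big(Y_1+\dots+Y_l>(k+l)(1+\nu)\log p\big)\le p^{-(k+l)(1+\nu-o(1))}.$$
There are at most $n^CP_*^{k+l}$ choices of $\Sigma_0$, $A_0$, a head with $k$ large rows, and a list of length $l$. The sum of these probabilities over all choices with $k\ge0$ and $l\ge1$ tends to zero, because $n^C=p^{o(1)}$.

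So w.h.p. none of these events occurs. Since the $\omega_l$ decrease, summation by parts gives
$$\frac{T_0-T_J}n=\frac1{n\gamma}\sum_l\omega_lY_l\le\frac{(1+\nu)\log p}{n\gamma}\Big(k\omega_1+\sum_l\omega_l\Big)\le\frac{(1+\nu)\pi}{2s}.$$
The last step uses that each large row has penalty at least $\omega_1$. The bound is trivial if $J=0$. Furthermore, Hoeffding's inequality and a union bound over $\exp(o(n))$ choices show that w.h.p., uniformly,
$$T_0/n\ge E\,F(y,h_0(x);\Sigma_0,A_0)-\nu.$$

For a given network, $\sum|v_l|^2\le\Gamma\rho^{-1/3}$. We can therefore choose $\Sigma_0$ and $A_0$ so that $\nu^2I\preceq\Sigma_J\preceq2\nu^2I$ and $0\preceq A_J\preceq\nu I$. Then $T_J/n\le R_n(\eta)+L\sqrt{2m}\,\nu$.

Replace the Gaussian terms with covariances $v_lv_l^T$ by $v_lx_{j_l}$, one at a time. Their first two moments agree, so Taylor's theorem gives
$$E\,F(y,h_0(x);\Sigma_0,A_0)=E\,F(y,w^Tx+t;\Sigma_J,A_0)+O\Big(\sum_l\omega_l^3\Big).$$
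Here $\sum\omega_l^3\le\Gamma\rho^{1/3}\to0$. Put
$$M=\rho\sum_{j:w_j\ne0}w_jw_j^T/\Omega(w_j).$$
Then $A_0\preceq sM+\nu I$, so $F(\cdot\,;\Sigma_J,A_0)\ge Q_{sM}\varphi-L^2\nu/2-L\sqrt{2m}\,\nu$. Since $\nu$ is arbitrary, these estimates show that for each fixed $s>0$, uniformly over the networks considered,
$$R_n(\eta)\ge E\,Q_{sM}\varphi(y,w^Tx+t)-\frac{\pi}{2s}-o_p(1).\tag{5}$$

*Step 4: duality.* For $e\ge0$, let $\mathcal R(e)=\inf\{R(\eta;D):E|D|_M^2\le e\}$. This function is nonincreasing and takes values in $[0,L]$. It is convex, because two slacks can be mixed with an independent coin. Choosing measurable near-minimizers in $Q_{sM}$ shows that
$$E\,Q_{sM}\varphi\ge\inf_e\{\mathcal R(e)+e/(2s)\}.$$

Fix $\delta'>0$, and let $-\mu$ be a subgradient of $\mathcal R$ at $\pi+\delta'$. Then $0\le\mu\le L/\delta'$. Choose a positive multiple $\mu'$ of $\delta'$ in $[\mu,\mu+\delta']$. Only finitely many values of $\mu'$ can occur, so (5) applies with $1/(2s)=\mu'$. It gives
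$$R_n(\eta)\ge\mathcal R(\pi+\delta')+\mu(\pi+\delta')-\mu'\pi-o_p(1)\ge\mathcal R(\pi+\delta')-\delta'\Gamma-o_p(1).$$

Finally, suppose $E|D|_M^2\le\pi+\delta'$, and put $\xi=M^+D$. Then $D=\sum_jw_j\,\rho\,w_j^T\xi/\Omega(w_j)$. By Cauchy–Schwarz,
$$N(D)\le\rho\sum_j\|w_j^T\xi\|\le\sqrt\pi\,(E\,\xi^TM\xi)^{1/2}\le\pi+\delta'.$$
Taking $\delta'$ small proves the lemma. ∎

**Lemma 2.** Fix $\eta\in\Theta_\infty$, $\delta>0$, and a slack $D=\sum_{l\le k}v_l\xi_l$ with bounded $\xi_l$. W.h.p. there is $\eta'\in\Theta$ such that
$$R_n(\eta')\le R(\eta;D)+\delta,\qquad \rho\,\mathrm{pen}(w')\le\sum_l\Omega(v_l)\|\xi_l\|+\delta.$$
If $R(\eta;D)=0$, we can take $R_n(\eta')=0$.

*Proof.* For each training sample, draw $(\xi_l)_l$ from its conditional law given $y$ and the variables used by $\eta$. Split the unused noise columns into $k$ pools of nearly equal size. They are independent of these draws.

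We prove the following claim. Let $d\in\mathbb R^n$ be independent of a pool $Z$, with uniformly bounded entries and $|d|^2/n\le d_*^2$ for a constant $d_*>0$. For each $\nu>0$, w.h.p. there is a vector $c$ with
$$Zc=d,\qquad \rho|c|_1\le(1+\nu)d_*+o(1).$$

Set aside $n^3$ columns $Z'$, and put $h=\rho/((1+\nu)d_*)$. Tilt the law of a column exponentially so that its mean is $hd$. The tilting parameters are $hd_i(1+o(1))$. Under the tilted law, the log likelihood ratio $\log\Lambda$ has mean
$$(1+o(1))h^2|d|^2/2\le(1+o(1))(1+\nu)^{-2}\log p.$$
The squared tilting parameters sum to $O(\log p)$. By Hoeffding's inequality, the event $\Lambda>p_1:=p^{1/(1+\nu)}$ has tilted probability at most $p^{-c'}$, for some $c'>0$.

Accept each remaining column with probability $(\Lambda/p_1)1\{\Lambda\le p_1\}$. The overall acceptance probability is at least $1/(2p_1)$, so w.h.p. at least $n^5$ columns are accepted. They are i.i.d. from the tilted law conditioned on $\Lambda\le p_1$. The average $\bar Z$ of $n^5$ of them satisfies $|\bar Z-hd|=O_p(n^{-2})$. Thus $\bar Z/h$ has coefficient norm $1/h$ and leaves a residual $d'=d-\bar Z/h$ of norm $o_p(1)$.

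A second moment bound gives $Z'Z'^T\succeq n^3I/2$ w.h.p. The least-norm solution of $Z'c'=d'$ then has $|c'|_1\le n^{3/2}|c'|\le\sqrt2|d'|$. This proves the claim.

Apply the claim to the sample vector of each $\xi_l$, with $d_*$ slightly larger than $\|\xi_l\|$. Give column $j$ in pool $l$ the row $c_jv_l$. The resulting network reproduces the slack exactly on the training set. The fixed rows of $\eta$ contribute $o(1)$ to $\rho\,\mathrm{pen}$. The law of large numbers finishes the proof. ∎

*Proof of Theorem 1.* By truncation, slacks with bounded $\xi_l$ suffice in the definition of $V(\kappa)$. Lemma 2 therefore bounds the minimum of (1) by $V(\kappa)+o_p(1)$. In particular, $\rho\,\mathrm{pen}(\hat w)$ is bounded w.h.p. Lemma 1 bounds the minimum from below by $\Phi_\kappa(\hat\eta)-o_p(1)$. Finally, $\Phi_\kappa(\hat\eta)\ge V(\kappa)$ by definition. ∎

## B. Proof of Theorem 2

We use Sussmann's lemma. If $h_1,\dots,h_k$ are nonconstant affine functions, no two equal up to sign, then $1,\tanh h_1,\dots,\tanh h_k$ are linearly independent.

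**Lemma 3.** (i) Suppose the columns of $w_0$ are nonzero and distinct up to sign, every $\beta_{0k}\neq0$, and the support of $u$ contains a ball. Then (I) holds.

(ii) Under Assumption B, if $\eta_i\in\Theta_\infty$ and $R(\eta_i)\to\sigma^2$, then $|\eta_i-\eta_0|\to0$, up to permutations and sign changes of the units.

*Proof.* (i) Pass to a subsequence on which $(\beta,b)$ converges. We may also assume that each pre-activation either converges, or diverges with a nonzero normalized limit. Choose a smaller closed ball in the support that avoids the zeros of these normalized limits. On it, the diverging units converge uniformly to $\pm1$.

So $f^*$ equals a constant plus the limits of the converging terms, first on this ball and then everywhere by analyticity. By Sussmann's lemma, each of the $m$ true units occurs among these limits. Hence all $m$ units converge, and the parameters match.

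(ii) Given $z$, the network $\eta_i$ uses only $u$ and has bias $t_i+U_i$, where $U_i=\sum_{j>q}w_{i,j}x_j$. Its conditional excess risk tends to zero in probability. By (I), its parameters approach those of $\eta_0$ in probability, up to symmetry.

The weights on $u$ are nonrandom and determine the symmetry, since the true columns are nonzero and distinct up to sign. After applying that symmetry, $t_i+U_i\to t_0$ in probability. By (M), $t_i\to t_0$ and $\sum_{j>q}|w_{i,j}|^2\to0$. ∎

Part (ii) gives Assumptions 4 and 6 of Ye and Sun. Their Assumptions 1–3 follow from boundedness and correct specification.

*Proof of Theorem 2(a).* Choose $\kappa$ with $\kappa_c<\kappa<\liminf\lambda/\rho$. Comparison with $\eta_0$ gives
$$R_n(\hat\eta)+\kappa\rho\,\mathrm{pen}(\hat w)\le\sigma^2+o_p(1).$$
By Lemma 1, some slack satisfies $R(\hat\eta;D)+\kappa N(D)\le\sigma^2+o_p(1)$. By (3), $R(\hat\eta;D)+\kappa_cN(D)\ge\sigma^2$. Hence $N(D)=o_p(1)$, and (2) gives $R(\hat\eta)\to\sigma^2$.

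Lemma 3(ii), (M) and (V) now give the stated limits of $\tilde\Delta_j$. For $j\in S$, the network $\eta_0^{-j}$ is not a symmetric copy of $\eta_0$, so $\Delta_j(\eta_0)>0$ by (I). The refit on $S$ satisfies the same comparison with $\eta_0$. Therefore the second pass removes nothing w.h.p. ∎

For part (b), we build a competitor with one nearly linear unit.

**Lemma 4.** Let $g$ be an affine function of $u$, and put $r_g=\|y-g\|$. There is $C$, depending only on bounds for $|y|$, $|g|$ and $|g(0)|$, with the following property. For $K\ge C$ and $0\le e\le r_g$, some network and bounded slack satisfy
$$R(\eta;D)=e^2,\qquad \sqrt K\,N(D)\le r_g-e+C/K.$$

*Proof.* Take $b=g(0)$, $t=0$ and $\beta_1=\sqrt{K-b^2}$. Give the first unit the pre-activation $(g-b)/\beta_1$, and set the other units to zero. Let $D$ vanish outside its first coordinate, and put
$$D_1=\operatorname{artanh}\frac{y-e(y-g)/r_g-b}{\beta_1}-\frac{g-b}{\beta_1}.$$
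The residual is $e(y-g)/r_g$. The bound on $N(D)=\|D_1\|$ follows from $\operatorname{artanh}s=s+O(s^3)$. ∎

**Lemma 5.** Suppose Assumption B holds, $K\ge C$ and $\limsup\lambda/\rho<\kappa_c$. Put $r'=r_g+C/K$. Suppose the functions $s(\eta)\ge\sigma$ and $0\le\ell(\eta)\le\sqrt K$ satisfy
$$\sqrt{R(\eta;D)}\ge s(\eta)-\ell(\eta)N(D)\quad\text{for all }\eta,D.$$
Then
$$s(\hat\eta)\le r'+o_p(1),\qquad \ell(\hat\eta)\ge\frac{\sigma\sqrt K}{2r'}-o_p(1).$$

*Proof.* By passing to subsequences, assume $\lambda/\rho\to\kappa<\kappa_c$. Put $\bar\kappa=\kappa/\sqrt K$, so that $\bar\kappa<2\sigma\le2r_g$.

Suppose $\kappa>0$. Lemma 4 with $e=\bar\kappa/2$ gives $V(\kappa)\le\bar\kappa r'-\bar\kappa^2/4$. Also $V(\kappa)<\sigma^2$. On the other hand,
$$\Phi_\kappa(\eta)\ge\min_{N\ge0}\{(s-\ell N)_+^2+\kappa N\}.$$
This minimum is at least $\bar\kappa s-\bar\kappa^2/4$, and it is also at least $\min\{\sigma^2,\kappa\sigma/(2\ell)\}$. Theorem 1 gives both conclusions.

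Suppose $\kappa=0$. Lemma 4 with $e=0$ and Lemma 2 provide an exact interpolant. Comparison with it gives $R_n(\hat\eta)=o_p(1)$ and $\rho\,\mathrm{pen}(\hat w)\le r'/\sqrt K+o_p(1)$. Lemma 1 then yields
$$\sigma\le s(\hat\eta)\le\ell(\hat\eta)\,r'/\sqrt K+o_p(1),$$
which again gives both conclusions. ∎

*Proof of Theorem 2(b).* Take $g=f_{\rm lin}$, and take $K$ large enough that $r'\le2r$. Lemma 4 with $e=0$ gives the lower bound on $\kappa_c$.

By (2), Lemma 5 applies with $s=\sqrt{R(\eta)}$ and $\ell=|\beta|$. For large $K$, it gives $|\hat\beta|>|\beta_0|+1$ w.h.p. By Lemma 3(ii), all networks with $|\beta|>|\beta_0|+1$ have risk at least $\sigma^2+c$, for one constant $c>0$. ∎

## C. Proof of Theorem 3

In this section, $o(1)$ refers to $K\to\infty$ and is uniform in the network. By symmetry, assume $\beta\ge0$. Put
$$h=w^Tx+t,\qquad T=K^{1/8},\qquad G_0=b+\beta\tanh.$$
Let $G$ be $G_0$ clipped to $[-T,T]$, let $\ell\le\sqrt K$ be its Lipschitz constant, and let $s=\|y-G(h)\|\ge\sigma$. For large $K$ we have $|y|\le T$, so clipping reduces the loss. Hence
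$$\sqrt{R(\eta;D)}\ge s-\ell N(D).\tag{6}$$

Suppose $\ell\ge K^{3/8}$. Since $G_0'=\beta-(G_0-b)^2/\beta$, this derivative lies in $[\ell-4T,\ell]$ on $I=\{|G_0|\le T\}$. For large $K$, it follows that $I$ is an interval of length at most $4T/\ell$, whose endpoints are mapped to $\pm T$.

Let $A$ be the affine function that agrees with $G_0$ at these endpoints. Its slope is at least $\ell/2$, and $|G_0-A|\le16T^2/\ell=o(1)$ on $I$. So $G$ is uniformly within $o(1)$ of the clipped version of $A$.

If also $s\le r+1$, the clipped version of $A(h)$ is bounded in $L^2$. By (M), $A(h)$ is then bounded in $L^4$, and clipping changes it by $O(1/T)$ in $L^2$. Thus
$$s=\|y-A(h)\|+o(1).\tag{7}$$
In particular, $\ell\ge K^{3/8}$ always implies $s\ge r-o(1)$.

(a) If $\ell<K^{3/8}$, then (6) bounds the ratio in (3) by $2\sigma K^{3/8}$. Otherwise (6) bounds it by
$$\sqrt K\,\sup_{e>0}\frac{\sigma^2-(s-e)_+^2}{e}=2\sqrt K\big(s-\sqrt{s^2-\sigma^2}\big)\le(2(r-a)+o(1))\sqrt K.$$
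Conversely, Lemma 4 gives
$$\liminf_{K\to\infty}\frac{\kappa_c}{\sqrt K}\ge\sup_{0\le e<\sigma}\frac{\sigma^2-e^2}{r-e}=2(r-a).$$

(b) By (6) and Lemma 5, w.h.p. the fit has $\ell\ge c\sqrt K$ and $s\le r+o(1)$, with $c$ independent of $K$. By (7) and orthogonality of least squares residuals, $\|A(h)-f_{\rm lin}\|=o(1)$. By (M), the same holds after setting any one coordinate of $x$ to zero in both functions.

Outside $I$ we have $|A|>T$ and $|G_0|\le C|A|$, because $G_0$ is $\sqrt K$-Lipschitz and $A$ has slope at least $c\sqrt K/2$. The $L^4$ bounds therefore let us replace $A$ by $G_0$ at a cost of $o(1)$ in $L^2$, both before and after dropping a variable. The drop-out-one loss of $f_{\rm lin}$ is $c_j^2Ex_j^2$, so (V) completes the proof. ∎

## D. Proof of Theorem 4

*Checking the assumptions.* Apply Lemma 3(i) on the slices $u_3=0$ and $u_3=1$. On each slice, the support of $(u_1,u_2)$ contains a disc. The distinct weights $1,\dots,m$ on $u_1$ match the units across the two slices. This gives (I).

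The Hessian of $R$ at $\eta_0$ is twice the Gram matrix of the parameter derivatives of $f_\eta$. The derivatives in the noise rows are orthogonal to all the others. Assumption 5 of Ye and Sun therefore follows if
$$1,\quad\psi_k,\quad\psi_k',\quad\psi_k'u_1,\quad\psi_k'u_2,\quad\psi_k'u_3\qquad(k\le m)$$
are linearly independent. Here $\psi_k$ and $\psi_k'$ are evaluated at the $k$-th true pre-activation.

On either slice, different units have their poles in $u_1$ on different vertical lines of the complex plane. Consider a linear relation on $u_3=0$. Varying $u_2$ and inspecting poles removes the terms $\psi_k'u_2$. The coefficient of $\psi_k'$ is then affine in $u_1$ and vanishes at infinitely many double poles, so it is zero. The simple poles remove the terms $\psi_k$, and the constant vanishes too. The slice $u_3=1$ then removes the remaining terms.

**Lemma 6.** There are $c_*,B_*>0$, depending only on $m$, such that every one-variable network $f$ with $m$ units and $|\beta|>B_*$ satisfies $\|f(u_1)-f_0(u_1)\|^2\ge c_*$. No bounds on its other parameters are required.

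*Proof.* Otherwise, there are networks $f_i\to f_0$ in $L^2[-1,1]$ with $|\beta_i|\to\infty$. Pass to a subsequence and a subinterval as in Lemma 3(i). After sign changes, each pre-activation $h_{ik}$ either converges to an affine function $h_k$ or tends to $-\infty$, uniformly on the subinterval. Thus
$$Q_i=\prod_k(1+e^{2h_{ik}})\to Q=\prod_{k\ \text{convergent}}(1+e^{2h_k}).$$

The function $Q_if_i$ is a sum of at most $2^m$ exponentials. It solves a nontrivial linear differential equation with constant coefficients and order at most $2^m$. Normalize the coefficient vectors and pass to a subsequential limit in distributions. Then $Qf_0$ also solves such an equation, so it extends to an entire function.

Hence $Q$ vanishes at every pole of $f_0$. These poles occupy the $m$ lines $\mathrm{Re}\,s=-1/k$, whereas each factor of $Q$ has its zeros on at most one vertical line. So all $m$ pre-activations converge, to nonconstant functions with distinct zeros. By Sussmann's lemma, the Gram matrices of the units and the constant function converge to a nonsingular matrix. This forces $\beta_i$ to be bounded, a contradiction. ∎

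*The ranking.* Apply Lemma 5 with $g=u_2$, $s=\sqrt{R(\eta)}$ and $\ell=|\beta|$. We have $\sigma=1$ and $r_g^2\le1+(m+1)^2\tau^2$. For $\tau\le1$, the constant $C$ depends only on $m$. Given $\nu>0$, we can therefore choose $\tau_0$ and $K_1$ so that w.h.p.
$$R(\hat\eta)\le1+\nu,\qquad|\hat\beta|>B_*.$$

Given $z$ and $u_3=0$, the network $\hat\eta^{-2}$ is a network in $u_1$ with output weights $\hat\beta$. Lemma 6 gives $R(\hat\eta^{-2})\ge1+c_*/2$. Hence $\Delta_2(\hat\eta)\ge c_*/2-\nu$.

Since $u_3$ is independent of the other covariates,
$$\|f_{\hat\eta^{-3}}-f_0(u_1)\|^2=E\big[(f_{\hat\eta}-f^*)^2\mid u_3=0\big]\le2\nu.$$
Also $\|f^*-f_0(u_1)\|\le m\tau$. Hence $\Delta_3(\hat\eta)\le(\sqrt{2\nu}+m\tau)^2$. Take $\nu$ and $\tau_0$ small and apply (V). ∎

## E. Proof of Theorem 5

*Checking the assumptions.* The support of $u$ affinely spans $\mathbb R^5$. On the continuous subpopulation, Lemma 3(i) identifies $(w_5,t,\beta,b)$ up to sign. Injectivity of $\tanh$ at the four atoms identifies the other weights, which gives (I).

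Similarly, $1$, $\psi(X)$, $\psi'(X)$ and $X\psi'(X)$ are linearly independent, and the four atoms separate the other four parameter derivatives. This gives the Hessian condition as in Section D.

*Step 1: near-optimal interpolation.* Let $V_0$ be the infimum of $\|D\|$ over pairs with $R(\eta;D)=0$, where $\eta\in\Theta$ uses only $u$ and $D$ is bounded. It is finite because $|y|<2<\sqrt K$.

Consider any sequence with $\eta_i\in\Theta_\infty$, $R(\eta_i;D_i)\to0$ and $\limsup\|D_i\|\le V_0$. Let $v_i$ be the vector of noise weights. We claim that
$$|v_i|\to0,\qquad\limsup_i\min\{\Delta_2(\eta_i),\Delta_4(\eta_i)\}\le-e^2/5.\tag{8}$$

Assume $\beta_i\ge0$, and pass to a subsequence with $\theta_i\to\theta$. Write $h_i=w_i^Tx+t_i$. Then $b+\beta\tanh(h_i+D_i)-y\to0$ in probability. So $\beta>0$ and $|y-b|\le\beta$.

The last inequality is strict at both extremes of $y$. Suppose that the maximum $3/2+e$ equals $b+\beta$. Since $D_i$ is bounded in $L^2$, we get $h_i\to\infty$ in probability on the event $\{u=(1,1,0,0,0),\ \varepsilon=1\}$. But $h_i$ depends only on $x$, so the same holds with $\varepsilon=-1$. This would force $y=b+\beta$ there too, which is false. The minimum is treated in the same way.

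Thus $g=\operatorname{artanh}((y-b)/\beta)$ is bounded, and $D_i-(g-h_i)\to0$ in probability. By (M), $h_i$ is bounded in $L^4$. Along a further subsequence, the weights on $u$ converge to some $w$. Uniform integrability of $(g-h_i)^2$ gives
$$\|D_i\|^2\ge\|g-h_i\|^2-o(1)=\|g-w^Tu-t\|^2+|v_i|^2-o(1).$$
For every $w'$, the slack $g-w'^Tu-t$ is admissible in the definition of $V_0$. It follows that $|v_i|\to0$ and that $w$ minimizes $\|g-w^Tu-t\|$.

*Step 2: the sign of the bias.* The pre-activations at the four atoms can be chosen freely, so each equals the conditional mean of $g$. At an atom with true mean $\mu$, the limiting prediction is therefore
$$F(\mu)=b+\beta\tanh\Big(\tfrac12\operatorname{artanh}(s+h)+\tfrac12\operatorname{artanh}(s-h)\Big),\qquad s=\frac{\mu-b}\beta,\quad h=\frac1\beta.$$

Suppose $b\le0$ and $\mu\in[1/2,1/2+e]$, so that $s>0$. Put $s'=(F(\mu)-b)/\beta$ and
$$T=\tanh\big(\tfrac12\operatorname{artanh}(s+h)-\tfrac12\operatorname{artanh}(s-h)\big).$$
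The addition formula gives $s\pm h=(s'\pm T)/(1\pm s'T)$, and hence
$$h=\frac{T(1-s'^2)}{1-s'^2T^2}\le T,\qquad s'-s=s'Th.$$
Both $s'$ and $T$ are positive and increase with $s>0$. So $F(\mu)-\mu$ increases with $\mu$, and
$$F(\mu)-\mu\ge\beta sh^2\ge\mu/K.$$
Consequently $F(1/2)\ge1/2+e$ and $F(1/2+e)\ge F(1/2)+e$.

Dropping $u_2$ changes only the prediction at $(1,1,0,0,0)$, from $F(1/2+e)$ to $F(1/2)$. The limiting drop-out-one loss is
$$\tfrac15\Big[\big(F(\tfrac12)-\tfrac12-e\big)^2-\big(F(\tfrac12+e)-\tfrac12-e\big)^2\Big]\le-e^2/5.$$
If $b\ge0$, the symmetric argument applies to $u_4$. Every subsequence has a further subsequence of this kind, so (8) holds.

*Step 3: the estimator.* By (8), there is $\delta>0$ with the following property. If $R(\eta;D)\le\delta$ and $\|D\|\le V_0+\delta$, then $\min(\Delta_2,\Delta_4)\le-e^2/6$ and $C|v|\le e^2/8$, where $C$ is the constant in (V).

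Lemma 2 gives, w.h.p., an exact interpolant with $\rho\,\mathrm{pen}\le V_0+\delta/2$. Let $\kappa_0=\delta/(2V_0+\delta)$. If $\lambda\le\kappa_0\rho$, comparison with this interpolant gives
$$R_n(\hat\eta)\le\delta/2,\qquad\rho\,\mathrm{pen}(\hat w)\le V_0+\delta/2.$$
Lemma 1 supplies a slack with the two required properties, and (V) gives the stated bounds on $\tilde\Delta_j$.

On this event, the smallest drop-out-one loss belongs to a relevant variable. The fit is unchanged until something is removed. Thus the first pass that removes any variable removes a relevant one, and that variable never returns. If no pass removes anything, the output contains all the noise variables. In either case the output differs from $S$. ∎
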